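# Unsplittable Vertex Cover with Hard Capacities: Breaking the Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study vertex cover with hard capacities and unsplittable demands, where one copy of each vertex is available and every edge must be assigned whole to one of its endpoints. Feasibility is NP-hard, so an efficient algorithm has to exceed the capacities. Exceeding them by a factor of 2 is easy, and we show that 2 is not the limit. For every $\alpha>0$ there are a $\delta>0$ and a randomized polynomial-time algorithm that, on a feasible instance with $n$ vertices and edges, exceeds the capacities by a factor of at most $2-\delta$ and pays $O(n^\alpha)$ times the optimal cost. The capacities are arbitrary, and the demand of an edge may depend on the endpoint that serves it.

In particular, we obtain a randomized $(2-\delta)$-approximation, for a very small absolute constant $\delta$, for makespan minimization on unrelated machines when every job can run on at most two machines. The configuration LP is known to have integrality gap 2 for this problem.

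## 1 Introduction

An instance of *unsplittable vertex cover with hard capacities* is a graph $G=(V,E)$, possibly with parallel edges. Each vertex $v$ has a cost $w(v)\ge0$ and a capacity $k(v)>0$. Each edge $e$ has a demand $d(e,v)\geq 0$ at each of its two endpoints. An *assignment* maps every edge to one of its endpoints, and its cost is the total cost of the vertices that receive an edge. It has *violation* $\beta$ if the demand assigned to each $v$ is at most $\beta k(v)$. The goal is a cheapest assignment with violation 1. We write $n=|V|+|E|$.

Chuzhoy and Naor [7] considered this problem with equal demands at the two endpoints. They showed that it cannot be approximated at all, because feasibility is strongly NP-hard. This raises the question of how much violation is needed. A factor of 2 suffices: solve the natural linear program and give each edge to an endpoint that serves at least half of it. This at most doubles both the loads and the cost. To our knowledge, no smaller constant was known for arbitrary capacities, even when costs are ignored.

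Without costs, the problem is *unrelated graph balancing*. Vertices are machines, edges are jobs, and the violation is the makespan. It is the special case of scheduling on unrelated machines in which each job has two admissible machines.

**Prior Work** For unit demands, Chuzhoy and Naor [7] gave a 3-approximation for unweighted simple graphs and showed that the weighted problem is as hard as set cover. A logarithmic ratio for the weighted problem follows from Wolsey [23]. The unweighted ratio was improved to 2 by Gandhi *et al.* [10] and extended to multigraphs by Kao [13] and Wong [24].

For unrelated machines, Lenstra, Shmoys and Tardos [15] gave a 2-approximation, later refined to $2-1/|V|$ [19]. Ebenlendr, Krčál and Sgall [8] obtained $7/4$ for graphs with uniform capacities and equal demands at both endpoints, and showed that a ratio below $3/2$ is NP-hard in that case. Schwartz and Yeheskel [18] go below 2 when the two relative demands of each edge have a bounded ratio. Bounds below 2 are also known for estimating the optimum of restricted assignment [21], and for approximating its two-size case [6]. For unrelated graph balancing, even the configuration LP has integrality gap 2 [8, 22].

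### 1.1 Our Contribution

**Theorem 1** *For every $\alpha>0$ there are a $\delta>0$ and a randomized algorithm with expected polynomial running time that does the following. Given an instance and a budget $W$, it either reports correctly that no assignment has violation 1 and cost at most $W$, or returns an assignment with violation $2-\delta$ and cost at most $n^{\alpha}W/\delta$.*

**Corollary 2** *There is an absolute constant $\delta>0$ such that unrelated graph balancing has a randomized $(2-\delta)$-approximation with expected polynomial running time.*

The constant $\delta$ is extremely small, and we do not optimize it. We do not know whether the cost factor $n^\alpha$ is necessary.

The algorithm alters a fractional solution along a forest of reassignments and then rounds it. The forest comes from a linear program with a variable for each chain of reassignments. Such variables were used for max-min allocation by Bateni, Charikar and Guruswami [3] and by Chakrabarty, Chuzhoy and Khanna [5]. Bamas and Rohwedder [2] round them for arborescences with a $\mathrm{poly}(\log\log n)$ loss in quasi-polynomial time. We need polynomial time and a constant loss. Both rely on a property of graphs: a vertex that takes a very large edge must give up nearly all its other edges, and each of them has only one place to go.

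Several tools are borrowed. We generate constraints only as the rounding needs them, following Carr *et al.* [4]. Lemma 13 is a weighted form of the pruning in [2]. Lemma 5 adapts Harvey's use of the local lemma on magnitude classes [12] to nonlinear functions. Iterating the local lemma with summable losses goes back to [14, 9], and the independent transversal argument is Alon's [1].

Section 2 collects tools, and Section 3 builds the forest. Section 4 proves Theorem 1, assuming that the forest can be thinned. Section 5 thins it, and Section 6 derives Corollary 2.

## 2 Preliminaries

An *incidence* is a pair $(e,v)$ with $v\in e$. Its *size* is $p(e,v)=d(e,v)/k(v)$. An incidence of size above 1 is *forbidden*, and we reset its size to 2. The *load* of a vertex is the total size assigned to it. A *solution* is an assignment with all loads at most 1 and cost at most $W$. We write $x^+=\max\{x,0\}$.

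**Constants** Let $\Lambda=100$ and $\rho=(24\Lambda)^{-3}/16$. Fix integers $D_1<D$ with
$$\rho^4/2\le(3/4)^{D_1-1}\le\rho^4,\qquad \Lambda(3/4)^{(D-D_1)/2}\le\rho^4/8,\qquad (4\Lambda)^{2/D}\le1.05 .$$
Let
$$\xi=\frac{\rho^4}{100D},\qquad \gamma=\frac{\xi}{40},\qquad \Lambda_1=\frac{4\Lambda}{\gamma\rho^4}.$$
These are absolute constants. The letter $C$ denotes an absolute constant that may change from line to line.

Next, take a sufficiently small rational $\epsilon\le\alpha/15$, and set
$$\eta=\epsilon^2,\qquad \tau=\eta/10,\qquad m=\gamma\tau,\qquad \delta=\xi m/8 .$$
Let $J$ be the power of two in $[\epsilon^{-1/2},2\epsilon^{-1/2})$. Thus $J$ is large, $J\epsilon$ is small, and $1/\tau=O(J^4)$. We assume that $n$ exceeds a suitable constant, since otherwise exhaustive search applies. An incidence is *huge* if its size exceeds $1-\eta$.

For a fractional assignment $y$, define
$$N_y(v,s)=\sum_{e:\,p(e,v)>s}y(e,v),\qquad \ell_y(v)=\sum_e\min\{p(e,v),\tfrac34\}\,y(e,v).$$
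The following is the rounding of Shmoys and Tardos [20].

**Lemma 3** *Let $y$ have no mass on forbidden incidences. In polynomial time we can find an assignment within the support of $y$ in which each $v$ receives at most $\lceil N_y(v,s)\rceil$ edges of size above $s$, for every $s\ge0$. In this assignment:*

*(a) the load of $v$ is at most its fractional load plus the largest size in its support;*

*(b) if $N_y(v,3/4)\le1$, the load of $v$ is at most $1+\ell_y(v)$.*

**Proof:** The constraints at a vertex involve nested sets of edges. They therefore define a flow problem with integral capacities, for which $y$ is feasible. An integral flow gives $v$ load at most $\int_0^1\lceil N_y(v,s)\rceil ds$, which yields (a). For (b), bound the integrand by $N_y(v,s)+1$ for $s<3/4$ and by 1 for $s\ge3/4$. □

**Theorem 4 (Moser and Tardos [17])** *Consider events determined by independent variables, and call two events adjacent if they share a variable. Suppose that numbers $x_A\in(0,1)$ satisfy $\Pr[A]\le x_A\prod_{A'\text{ adjacent to }A}(1-x_{A'})$ for all $A$. Repeatedly resample the variables of any event that holds. Then no event holds after an expected number of at most $\sum_A x_A/(1-x_A)$ resamplings.*

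**Lemma 5** *There is a $\sigma_0>0$ with the following property. Let $X_1,\dots,X_M\ge0$ be functions of $N$ independent variables. Suppose that changing variable $j$ changes $X_i$ by at most $c_{ij}$, and that all row and column sums of $(c_{ij})$ are at most 1. If $0<\sigma\le\sigma_0$ and $\mathbf E X_i\le\sigma^{20}$ for all $i$, then some outcome has $X_i\le\sigma$ for all $i$. It can be found in expected polynomial time if the variables can be sampled, and the $X_i$ and $c_{ij}$ computed, in expected polynomial time.*

**Proof:** For $0\le k\le k_0=\lceil\log_2 4N\rceil$, let $S_{ik}=\{j:c_{ij}>2^{-k}\sigma^4\}$ and $s_{ik}=|S_{ik}|$. Let $X_{ik}$ be the expectation of $X_i$ conditioned on the variables in $S_{ik}$. Then $|X_i-X_{ik_0}|\le\sigma/4$.

Let $A_{i0}$ be the event $X_{i0}>\sigma/4$. Its probability is at most $4\sigma^{19}$. For $k\ge1$, let $A_{ik}$ be the event
$$X_{ik}-X_{i,k-1}>2^{1-k}\sigma^4\left(\sigma^2s_{ik}+k\sigma^{-5/2}\right).$$
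Apply the bounded differences inequality [16] to the variables in $S_{ik}\setminus S_{i,k-1}$. It gives
$$\Pr[A_{ik}]\le\exp\left(-2\sigma^4s_{ik}-4k/\sqrt\sigma\right).$$

Give $A_{i0}$ the number $x_0=8\sigma^{19}$, and give $A_{ik}$ the number $x_k=e^{-4k/\sqrt\sigma}$. A variable lies in $S_{ik}$ for at most $2^k\sigma^{-4}$ indices $i$. So the numbers of all events that involve it sum to at most $\sigma^{10}$. The product in Theorem 4 for $A_{ik}$ is therefore at least $\exp(-2\sigma^{10}s_{ik})$. This suffices for $k\geq 1$. It suffices for $k=0$ because $s_{i0}\le\sigma^{-4}$.

The thresholds of $A_{i1},\dots,A_{ik_0}$ sum to at most $4\sigma^2\sum_jc_{ij}+4\sigma^{3/2}\le\sigma/4$. If no event holds, then $X_i\le3\sigma/4$ for all $i$.

For the running time, if $M\sigma^{19}\le1/2$ then a random outcome succeeds with probability at least $1/2$. Otherwise $1/\sigma$ is polynomially bounded. While some $X_i$ exceeds $\sigma$, one of its events holds with a margin of at least $\sigma/(4k_0+4)$. Each $X_i$ has a range of length at most 1, so estimating the conditional expectations by sampling finds an event that holds, with exponentially small error probability. We run the resampling algorithm for polynomially many steps, check the outcome, and restart if necessary. □

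## 3 The Forest of Reassignments

### 3.1 An Informal Outline

By Lemma 3, rounding creates a load close to 2 only at a vertex that holds a small positive mass of huge edges. We push such edges back to their other endpoints. This slightly overloads some vertices that must keep their own huge edges, which we call sources.

A source is repaired by returning part of what was pushed to it. The vertices that receive these edges then need repair themselves, and so on. In a solution, a vertex that takes a huge edge gives away nearly everything else, so each source comes with a dense tree of possible repairs. A much thinner subtree is enough for our purposes. We use this freedom to choose subtrees for all the sources that barely interfere with each other.

### 3.2 The Construction

**Step 1: (The linear program)** Let $h(v)=N_y(v,1-\eta)$. We start from a non-negative $(x,y)$ with $x\le1$ and no mass on forbidden incidences, such that
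$$y(e,u)+y(e,v)=1,\quad y(e,u)\le x(u),\quad y(e,v)\le x(v)\qquad\text{for all }e=(u,v),\tag{1}$$
$$\sum_e p(e,v)\,y(e,v)\le1\qquad\text{for all }v,\tag{2}$$
$$N_y(v,1/2)\le x(v)\qquad\text{for all }v,\tag{3}$$
$$\sum_{e\text{ not huge at }v}p(e,v)\,\big(h(v)+y(e,v)-1\big)^+\le\eta\,h(v)\qquad\text{for all }v,\tag{4}$$
$$\sum_v w(v)x(v)\le W.\tag{5}$$
Every solution satisfies (4), because a vertex with a huge edge has other load below $\eta$. Constraint (4) is equivalent to a family of linear inequalities that is easy to separate.

**Step 2: (Selectors)** Call $v$ *heavy* if $N_y(v,3/4)\ge0.9$. Split each heavy vertex into a *core*, which takes the incidences of size in $(1/2,1]$, and a *remainder*, which takes the others. A remainder has fractional load at most $1-0.9\cdot\frac34=0.325$.

Let $K$ be a component of the subgraph induced by the cores. Its *ports* are the edges with exactly one end in $K$. By (3), the number of edges inside $K$ plus the mass that $K$ takes from its ports is at most $|K|$. The same holds in every solution. Contract $K$ to one vertex and delete the edges inside it.

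- If $K$ has a cycle, it takes no port, either in $y$ or in a solution. Declare its incidences forbidden.
- If $K$ is a tree, call it a *selector* and give its incidences size 1. Add a dummy edge from $K$ to a new vertex, with size 0 at that vertex. Divide this edge so that $K$ holds mass exactly 1.

Call the new graph $G'$, and call its vertices other than selectors *ordinary*. No two selectors are adjacent. Every ordinary vertex satisfies (2), (4) and $N_y(v,3/4)<0.9$. A solution induces an assignment of $G'$ in which ordinary vertices have load at most 1 and each selector receives exactly one edge.

Conversely, suppose that a selector receives at most one port, or that a component with a cycle receives none. Then the edges inside it can be assigned so that each core receives at most one edge in total. For a tree, orient them away from the core that took the port, or from any core if there is none. A component with a cycle has exactly $|K|$ edges, so it has an orientation with all in-degrees 1.

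**Step 3: (Pushing back)** An ordinary vertex is a *source* if $h(v)\ge\tau$, and *fragile* otherwise. Put $t(v)=\min\{h(v),\tau\}$.

Obtain $y^0$ from $y$ as follows. Every edge that is huge at a fragile vertex moves entirely to its other end. If that end is a selector, all other edges of the selector move entirely to their ordinary ends.

Each moved edge goes to an end that already held more than $1-\tau$ of it. Hence $y^0$ is well defined, $y^0\le y/(1-\tau)$, and each selector still holds mass 1. An edge moved to an ordinary vertex $u$ has size at most $3/4$ there, since $N_y(u,3/4)<0.9$.

**Step 4: (Routes)** Let $e$ be an edge that is not huge at an ordinary vertex $u$. We define the *routes* from $u$ with *first edge* $e$.

- If the other end of $e$ is ordinary, there is one such route, and its *last edge* is $e'=e$.
- If the other end is a selector, there is one route for every other edge $e'$ of that selector, with last edge $e'$.

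A route $r$ *ends at* $(e',v)$, where $v$ is the far end of $e'$. Put $\kappa(r)=1-y^0(e',v)$. The values $\kappa(r)$ of the routes from $u$ with first edge $e$ sum to $y^0(e,u)$.

Let $\hat a(r)=\min\{p(e,u),\frac34\}\kappa(r)$. The sum $\hat A(u)$ of these numbers over all routes from $u$ is at most $1+2\tau$. Define the *weight* of $r$ and the unused weight of $u$ by
$$a(r)=\frac{\hat a(r)}{\max\{1,\hat A(u)\}}\le\frac34,\qquad a_0(u)=1-\sum_{r\text{ from }u}a(r).$$
The routes with first edge $e$ have total weight at most $p(e,u)$.

A route is *critical* if it ends at a huge incidence of a fragile vertex. In that case $\kappa(r)=1$, and we put $\theta(r)=1-y(e,u)$. For other routes $\theta(r)=0$.

The edges moved to $u$ in Step 3 are exactly the first edges of its critical routes, with one route per edge, and $\theta(r)$ is the mass moved. Since a selector holds mass 1, every incidence satisfies
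$$\sum_{r\text{ ending at }(e',v)}\theta(r)\le y(e',v).\tag{6}$$
In particular, $\theta(r)\le t(v)$.

**Step 5: (The forest)** We build a forest of *nodes*, each located at an ordinary vertex. There is one root at each source. To *expand* a node located at $u$, give it a child for each route from $u$ of positive weight. The child is located at the end of its route and inherits the route's attributes. We write $t(\mu)$ and $a_0(\mu)$ for the values at the location of $\mu$.

Let $\pi(\nu,\mu)$ be the product of the weights on the path from $\nu$ down to $\mu$, and let $\pi(\mu)$ be this product from the root. We expand the roots and all critical nodes with $\pi(\mu)\ge n^{-4}$. The other critical nodes are *truncated*. The depth is at most $1+14\ln n$, and each tree has at most $n^4$ expanded nodes per level. So the forest has polynomial size.

The *resources* are the ordinary vertices and their incidences. A node $\mu$ that ends at $(e',v)$ *uses* $b(\mu,v)=p(e',v)$ of the resource $v$ and $b(\mu,(e',v))=1$ of the resource $(e',v)$. All other usages are zero.

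We look for numbers $q(\mu)\ge0$ that satisfy the following linear constraints.

- **(P1)** The root at $v$ has $q=h(v)$. A node that ends at $(e',v)$, with $e'$ not a dummy edge, has $q\le y(e',v)$.
- **(P2)** For an expanded node $\mu$ at $u$, the children with first edge $e$ have a common value $q(\mu,e)\le q(\mu)$. Summing over these first edges, $\sum_e p(e,u)\,(q(\mu)-q(\mu,e))\le\eta\,q(\mu)$.
- **(P3)** For every node $\nu$ and resource $R$, $\sum_{\mu\text{ strictly below }\nu}b(\mu,R)\,q(\mu)\le q(\nu)$.
- **(P4)** For every resource $R$, $\sum_\mu b(\mu,R)\,q(\mu)\le1$.

### 3.3 Analysis

**Lemma 6** *In polynomial time we can either establish that there is no solution, or find $(x,y)$ as in Step 1 together with a feasible $q$ for the forest built from $y$.*

**Proof:** Build $G'$ and the forest from some $y$, and keep them fixed. We show that (P1)–(P4) are feasible when $y$ in (P1) is replaced by any solution.

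Call a root *active* if its vertex receives a huge edge. Call a child of an active node at $u$ active if its first edge is not assigned to $u$. The last edge of an active node is assigned to the node's location, because a selector receives only one edge. So the location of every active expanded node receives a huge edge. The indicator of being active therefore satisfies (P1) and (P2).

We claim that distinct active nodes end at distinct incidences. Otherwise, take a counterexample of least total depth. Its two nodes have the same route, since a selector receives only one edge. Their parents are thus distinct active nodes at the same vertex $u$. A source has only one expanded node, so $u$ is fragile and both parents are critical. They both end at the unique huge edge assigned to $u$, contradicting minimality.

By the claim, the active nodes use at most 1 of each resource. All descendants of an inactive node are inactive. This gives (P3) and (P4).

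If the system is infeasible for the current $y$, Farkas' lemma therefore yields an inequality that $y$ violates and every solution satisfies. Only the shape of the system depends on $y$; its coefficients come from the input and from $\eta$. So these inequalities can be taken from a finite family of polynomial encoding length.

Run the ellipsoid method [11] on the polyhedron defined by this family and Step 1. It either reaches a point for which $q$ exists, or proves that the polyhedron is empty. □

Going down from the roots, *discard* a child $\mu$ of $\nu$, together with its subtree, in either of two cases:

- $q(\mu)<(1-\epsilon)q(\nu)$;
- $\mu$ is critical and $t(\mu)<(1-\epsilon)t(\nu)$.

Let $\mathcal F$ be the remaining forest.

**Lemma 7** *The forest $\mathcal F$ has the following properties.*

*(a) The discarded children of a node have total weight at most $2\epsilon$.*

*(b) The nodes at distance $1,\dots,d$ below a given node use at most $(1-\epsilon)^{-d}$ of any resource.*

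*(c) All nodes of depth at most $d$ together use at most $(1-\epsilon)^{-d}/\tau$ of any resource.*

*(d) If a node ends at $(e',v)$ and $e'$ is not a dummy edge, then $y(e',v)\ge\delta n^{-\alpha}$. In particular, $(e',v)$ is not forbidden.*

**Proof:** Let $\nu$ be an expanded node of $\mathcal F$ at $u$. Then $h(u)\ge q(\nu)>0$. By (P2), the first edges of the children discarded in the first case have total size at most $\eta/\epsilon=\epsilon$. In the second case, (6) gives $1-y(e,u)<(1-\epsilon)h(u)$, and (4) yields the same bound. This proves (a).

Along a path of $\mathcal F$, the value $q$ starts at $\tau$ or more and retains at least a $1-\epsilon$ fraction at each step. Parts (b), (c) and (d) now follow from (P3), (P4) and (P1), respectively. For (d), use $(1-\epsilon)^{1+14\ln n}\ge n^{-\alpha}/2$. □

## 4 Rounding along a Thin Forest

### 4.1 Blocks

We cut $\mathcal F$ into *blocks* of bounded depth. Every root heads a block. Let $B$ be a block with head $\nu$. Its *members* are defined from the top down, starting with the children of $\nu$ in $\mathcal F$.

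- A member $\mu$ is *rising* if it is expanded and $t(\mu)>t(\nu)+\xi m$.
- A member is *inner* if it is expanded, is not rising, and has distance less than $D$ from $\nu$. Its children in $\mathcal F$ are also members.
- An expanded member that is not inner is an *exit*, and it heads a child block of $B$. This child is *rising* if the exit is rising. Otherwise the exit and the child are *far*.

Far exits have distance exactly $D$ from $\nu$. Root blocks have *generation* 0, their children have generation 1, and so on. A member has the generation of its block. We write $\pi(B,\cdot)$ for $\pi(\nu,\cdot)$.

The *items* of $B$ are its members and its child blocks. An exit and the block that it heads are different items. We will *remove* items, and removing a block deletes everything below it. Each block also has a *level* $\lambda\le4$, initially 0. The *price* of an item $i$ of $B$ is
$$\omega(i)=\begin{cases}\Lambda\,\pi(B,i)/\rho^{\lambda}&\text{if }i\text{ is a far child,}\\ \Lambda_1\,\pi(B,i)&\text{otherwise.}\end{cases}$$
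Here $\pi(B,i)$ for a child block refers to its head. Note that $\omega(i)\le\Lambda_1\pi(B,i)$ in both cases.

For a member $\mu$ of $B$, let $Z(\mu)=1-\sum\pi(\mu,\mu')$. The sum is over the far exits $\mu'$ of $B$, at or below $\mu$, whose blocks have been removed. Call the inner members at distance $D_1$ *middle* members. The *damage* of $B$ is
$$\Lambda\sum_{\mu\text{ middle}}\pi(B,\mu)\left(1-\frac{Z(\mu)}{\rho^{\lambda}}\right)^{+}\;+\;\text{(total price of its removed members and removed rising children)}.$$
The damage is initially zero, and removing an item raises it by at most the item's price.

Call a block or member *deep* if its generation is at least $2J$. The next theorem is proved in Section 5.

**Theorem 8** *In expected polynomial time we can remove items and raise levels so that the following hold.*

*(a) All root blocks remain, every remaining block has damage at most 10, and no truncated member remains.*

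*(b) The remaining deep members use at most 2 of each resource. If one of them uses more than $1-\eta$ of a resource, the others together use at most $4\gamma+2\eta$ of it.*

### 4.2 Altering the Fractional Solution

Apply Theorem 8, and consider a remaining block $B$ with head $\nu$. Put $t_B=t(\nu)$. Put $H_B=t_B+m$ if $B$ is deep, and $H_B=t_B$ otherwise. In generations up to $2J$ we have $t_B\ge(1-\epsilon)^{2JD}\tau\ge\tau/2$. Thus $H_B\ge m$ always.

We give a *value* $z(\mu)\le1$ to every member of $B$, and to every discarded child of $\nu$ or of an inner member. The *default* value is
$$z_0(\mu)=(t_B-\theta(\mu))/H_B .$$
It is always at least $-1/\gamma$. For inner members and far exits it is at least $-\xi$, since they satisfy $\theta(\mu)\le t(\mu)\le t_B+\xi m$.

For $\nu$ and for inner members, write $\bar z(\mu)=a_0(\mu)+\sum_c a(c)z(c)$. The sum is over all children $c$, including the discarded ones. The values are defined from the bottom up.

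1. A discarded node, a removed member, or an exit whose block was removed gets its default value.
2. Any other member that is not inner gets the value 1.
3. Any other inner member gets $z(\mu)=\max\{z_0(\mu),\ \min\{1,\frac43(\bar z(\mu)-\xi)\}\}$.

**Lemma 9** *In every remaining block, $\bar z(\nu)\ge\frac34+\xi$.*

**Proof:** Give a node at distance $j\le D_1$ from $\nu$ the *target* $T_j=(3/4)^{j-1}$. At larger distances, give a member the target $Z(\mu)$ and a discarded node the target 1. Let $s(\mu)=(\text{target}-z(\mu))^+$, and let $\bar s(\mu)=\sum_c a(c)s(c)$. Since $T_1=1$, we have $\bar z(\nu)\ge1-\bar s(\nu)$.

Under rule 1, a far exit whose block was removed has $s\le\xi$, and every other node has $s\le2/\gamma$. Under rule 2, $s=0$.

Under rule 3, $z(\mu)\ge\bar z(\mu)-2\xi$. Indeed, $z(\mu)\ge\bar z(\mu)-\xi$ when $\bar z(\mu)\ge\xi$, and $z(\mu)\ge-\xi$ always. Also $Z(\mu)=a_0(\mu)+\sum_c a(c)Z(c)$, where $Z=1$ on discarded nodes. A member at distance $j$ that falls under rule 3 therefore satisfies
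$$s(\mu)\le2\xi+\begin{cases}\frac43\,\bar s(\mu)&j<D_1,\\ \bar s(\mu)+T_{D_1}\left(1-Z(\mu)/\rho^\lambda\right)^+&j=D_1,\\ \bar s(\mu)&j>D_1.\end{cases}$$
The first case uses $\frac43T_{j+1}=T_j$, and the second uses $T_{D_1}\le\rho^4\le\rho^\lambda$.

Unroll these inequalities. The factors $4/3$ along a path multiply to at most $1/T_{D_1}\le2/\rho^4$. The middle members, the removed members and the removed rising children then contribute at most the damage divided by $\Lambda$. Each of the $D$ distances carries total $\pi$-weight at most 1. With Lemma 7(a), we get
$$\bar s(\nu)\le\frac{10}{\Lambda}+\frac{2D}{\rho^4}\left(2\xi+\frac{4\epsilon}{\gamma}\right)\le\frac15 .\qquad\square$$

We now mark nodes from the top down. All roots are *marked*. A child of a marked node is marked if it falls under rule 2, or if it falls under rule 3 and has $z>z_0$.

The *shift* of a node valued in $B$ is $g(\mu)=H_Bz(\mu)-t_B$. It lies in $[-\theta(\mu),m]$, it equals $-\theta(\mu)$ at the default value, and it is positive only in deep blocks. For a route $r$, let $g(r)$ be the largest shift of a marked node with route $r$. If there is no such node, let $g(r)=-\theta(r)$.

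Obtain $y'$ from $y^0$ by moving mass $\kappa(r)(\theta(r)+g(r))$ forward along each edge of every route $r$. By Lemma 7(d), no forbidden incidence gains mass. Every selector keeps mass 1.

No mass becomes negative. A first edge loses at most a $\tau+m$ fraction of its mass at the start of its routes. A last edge loses at most a $\tau+2m$ fraction of its mass at a selector, by (6) and by Theorem 8(b) applied to its ordinary incidence. So $y'$ is a fractional assignment.

**Lemma 10** *If a marked expanded node is located at $v$, then $\ell_{y'}(v)\le1-4\delta$.*

**Proof:** Let $A=\ell_y(v)-\frac34h(v)$ be the contribution to $\ell_y(v)$ of the incidences that are not huge. For a route $r$ ending at $(e',v)$, put $\hat b(r)=\min\{p(e',v),\frac34\}\kappa(r)$.

On routes from $v$, the terms $\theta(r)$ undo exactly what Step 3 added to $v$. On routes into $v$, they restore at most the huge mass that Step 3 took away, by (6). Hence
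$$\ell_{y'}(v)\le A+\tfrac34h(v)-\sum_{r\text{ from }v}\hat a(r)g(r)+\sum_{r\text{ into }v}\hat b(r)g(r).$$
Replacing $\hat a$ by $a$ changes the right side by at most $2\tau^2$.

By (2), the number $s=1-(1-\eta)h(v)-A$ is non-negative. Also $a_0(v)\le1-A\le s+h(v)$. It follows that
$$A+\tfrac34h(v)+m\,a_0(v)\le1-\left(\tfrac14-\eta-m\right)h(v)\le1-\tfrac14t(v)+(\eta+m)\tau .$$
Combining these bounds,
$$\ell_{y'}(v)\le1-\tfrac14t(v)+2\eta\tau-\Big[m\,a_0(v)+\sum_{r\text{ from }v}a(r)g(r)\Big]+\sum_{r\text{ into }v}\hat b(r)g(r).\tag{7}$$

Choose a marked expanded node $\mu$ at $v$ as follows. If $v$ is a source, take its root and put $g(\mu)=0$. Otherwise, take one whose shift equals the shift of its route. Let $B$ be the block in which $\mu$ is the head or an inner member.

The bracket in (7) is at least $H_B\bar z(\mu)-t_B$. We claim that
$$H_B\bar z(\mu)-t_B\ge\tfrac34g(\mu)-\tfrac14t_B+\xi H_B .$$
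For an inner member this follows from rule 3. For a head it follows from Lemma 9, because $g(\mu)\le H_B-t_B$.

The route of $\mu$, if it has one, contributes $\frac34g(\mu)$ to the last sum in (7). Let $I$ be the contribution of the other routes. It is at most $m$ times the usage of $v$ by the remaining deep members other than $\mu$. We bound it by Theorem 8(b).

- If $\mu$ is a deep member, then $I\le(4\gamma+2\eta)m$.
- Otherwise $B$ has generation at most $2J$, so $H_B\ge\tau/2$ and $I\le2m\le4\gamma H_B$.

Finally, $t_B-t(v)\le D\epsilon H_B$ and $\tau\le H_B/\gamma$. Therefore
$$\ell_{y'}(v)\le1-H_B\left(\xi-D\epsilon-2\eta/\gamma-4\gamma-2\eta\right)\le1-\xi m/2=1-4\delta .\qquad\square$$

**Proof of Theorem 1:** Apply Lemma 6. Unless it shows that there is no solution, construct $y'$ as above.

Whenever an edge has mass below $\delta$ at one end, move it entirely to the other end. This multiplies each mass by at most $1+2\delta$. A selector still holds mass at most 1, since if one edge moves into it, all its other edges move out. Now apply Lemma 3. Each selector receives at most one edge, so we can assign the edges inside the contracted components as in Step 2.

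We bound the load of an original vertex $v$. There are three cases.

- *A marked expanded node is located at $v$.* Then $v$ is not heavy. By (6) and Theorem 8(b), $N_{y'}(v,3/4)\le0.9+\frac83m$. Lemmas 3(b) and 10 bound the load by $1+(1+2\delta)(1-4\delta)\le2-\delta$.
- *No such node is located at $v$, and $v$ is not heavy.* Then $v$ is fragile and has no huge mass in $y'$. Its load in $y'$ is at most $1+2\tau+2m$. Lemma 3(a) bounds its final load by $(1+2\delta)(1+2\tau+2m)+1-\eta\le2-\delta$.
- *The vertex $v$ is heavy.* By Lemma 3(a), its remainder receives at most $(1+2\delta)(0.325+2\tau+2m)+\frac12\le0.9$. Its core receives at most 1.

For the cost, a heavy vertex has $x(v)\ge0.9$ by (3). Suppose that a vertex $v$ that is not heavy receives an edge $e$, so that $y'(e,v)\ge\delta$. If $y'(e,v)\le y^0(e,v)$, then $y(e,v)\ge\delta$. Otherwise a marked node ends at $(e,v)$, and Lemma 7(d) applies. In all cases $x(v)\ge\delta n^{-\alpha}$, and (5) bounds the cost by $n^\alpha W/\delta$. □

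## 5 Thinning the Forest

This section proves Theorem 8. Sums range over the items that have not yet been removed.

### 5.1 Sampling and Pruning

By Lemma 7, the usage of any one resource obeys two bounds:
$$\text{the members at most }j\text{ generations below a block use at most }(1-\epsilon)^{-(j+1)D}\le2^{j+1},\tag{8}$$
$$\text{the members of generation less than }j\text{ use at most }2^j/\tau .\tag{9}$$

**Lemma 11** *If a downward path of blocks has $j$ steps, of which $j_0$ lead to rising children, then $\Lambda_1^{j_0}\le C2^j$.*

**Proof:** The quantity $\ln(t_B+m)$ lies in an interval of length $\ln(1+1/\gamma)$. Any step lowers it by at most $2D\epsilon$. A rising step raises it by at least $\ln(1+\xi\gamma/2)$. Hence $j_0\le C(1+\epsilon j)$, and the claim follows for small $\epsilon$. □

To *sample* a block of level at most 3, keep each of its far children independently with probability $\rho$, remove the other far children, and raise its level by one. Let $F(B)$ be the total $\pi$-weight of the far children of $B$, divided by $\rho^\lambda$. A sample is *acceptable* if neither the damage nor $F(B)$ grows by more than 1.

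**Lemma 12** *A sample is acceptable with probability at least $3/4$.*

**Proof:** For a middle member $\mu$, the new value $Z'(\mu)$ has mean at least $\rho Z(\mu)$ and variance at most $(3/4)^{D-D_1}$. The damage grows by at most
$$\Lambda\rho^{-4}\sum_{\mu\text{ middle}}\pi(B,\mu)\,|Z'(\mu)-\mathbf EZ'(\mu)|,$$
whose expectation is at most $1/8$. The new $F(B)$ has the old one as its mean, and its standard deviation is at most $(3/4)^{D/2}\rho^{-4}\le1/8$. Apply Markov's inequality to both quantities. □

We use only acceptable samples, so $F(B)\le5$ throughout. A sample conditioned on being acceptable keeps each far child with probability at most $2\rho$. By Lemma 11, if $j$ consecutive blocks on a path are sampled independently in this way, then
$$\Pr[\text{the path survives}]\le2^j\rho^{\,j-j_0}\le C(4\rho)^j.\tag{10}$$

Let $\mu$ be a member of $B$ or of a block below it. For $0<\phi\le1$, let $\Omega_\phi(B,\mu)$ be the product of $2\omega(i)/\phi$ over the items $i$ leading from $B$ to $\mu$, including $\mu$ itself. Write $\Omega=\Omega_1$.

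If rising children were priced with $\Lambda$ in place of $\Lambda_1$, the values $2\omega$ of the children of a block would sum to at most $12\Lambda$. Those of its members sum to at most $2\Lambda_1D$. Lemma 11 accounts for the true prices, and gives
$$\sum_{\mu\text{ at most }j\text{ generations below }B}\Omega(B,\mu)\le C(24\Lambda)^j.\tag{11}$$

**Lemma 13** *Suppose that each block $B$ places charges $\beta_B(\mu)\ge0$ on the members in and below it, with $\sum_\mu\Omega_\phi(B,\mu)\beta_B(\mu)\le1$. Then we can remove items so that all root blocks remain, each remaining block loses items of total price at most $\phi$, and each remaining member has total charge at most 1.*

**Proof:** For a member $\mu$, let $\Phi(\mu)$ be its total charge. For a block $B$, let
$$\Phi(B)=\sum_\mu\Omega_\phi(B,\mu)\sum_{B'\text{ strictly above }B}\beta_{B'}(\mu).$$
Remove all items with $\Phi>1$. Root blocks have $\Phi=0$. A remaining block satisfies
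$$\sum_{i\text{ item of }B}\frac{2\omega(i)}{\phi}\,\Phi(i)=\Phi(B)+\sum_\mu\Omega_\phi(B,\mu)\beta_B(\mu)\le2,$$
so the items that it loses have total price at most $\phi$. □

We call this operation *pruning with tolerance* $\phi$.

Charges will come from the following ordering. Given positive weights $\psi$ on members, order the users of each resource $R$ by non-increasing $\psi(\mu)/b(\mu,R)$. The *$\psi$-overlap* of two members is
$$\sum_R\min\{\psi(\mu)\,b(\mu',R),\ \psi(\mu')\,b(\mu,R)\}.$$
If $\mu'$ precedes $\mu$ on $R$, the minimum equals $\psi(\mu)b(\mu',R)$. So when each member is charged for the usage that precedes it, the weighted charges are bounded by a symmetric quantity. This symmetry will control the column sums in Lemma 5. Recall that each member uses at most two resources.

### 5.2 The Thinning Algorithm

**Step 1: (Truncated members)** Let each root block place a charge of 2 on the truncated members of its tree. Consider such a member $\mu$, of depth $d$ and generation $j$.

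By Lemma 11, its $\Omega$-value is at most $C(4\Lambda)^j\pi(\mu)$, and at least $j/2-C$ of the steps leading to its block are far. Thus $j\le2d/D+C$ and $(4\Lambda)^j\le C\cdot1.05^d$. Also
$$\pi(\mu)\le\sqrt{n^{-4}(3/4)^d}\le n^{-2}\,0.87^d .$$
By Lemma 7(b), applied to the incidences, a tree has at most $2n(1-\epsilon)^{-d}$ nodes of depth $d$. Summing over $d$, the weighted charge of a root block is at most $C/n\le1$. Pruning with tolerance 1 removes all truncated members.

**Step 2: (One tree at a time)** We next bound the usage of each resource by a single tree. Apply the following procedure to every root block. The constant $C_1$ is fixed below.

> **Procedure Thin$(B)$.**
> 1. Sample $B$, and call Thin independently on each surviving child.
> 2. Compute the total $\Omega(B,\cdot)$-overlap of the pairs of surviving members whose lowest common block is $B$.
> 3. If the sample of $B$ is acceptable and this total is at most $C_1$, stop. Otherwise undo line 1 and repeat.

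We show by induction from the leaves that a trial succeeds with probability at least $1/2$. Given this for the blocks below $B$, each conditioning at most doubles a survival probability. So (10) holds for the outputs of the recursive calls.

Condition on an acceptable sample of $B$. Consider a pair $\mu,\mu'$ from line 2, lying $j\le j'$ generations below $B$. Bound its overlap by $\sum_R\Omega(B,\mu)b(\mu',R)$. Either $\mu$ is a member of $B$, or the two members lie below different children. In both cases their survivals are independent. By (8), (10) and (11), the expected total overlap is at most
$$C\sum_{j'\ge0}(24\Lambda)^{j'}(4\rho)^{j'}2^{j'} .$$
This is an absolute constant, and we let $C_1$ be four times its value. A trial then succeeds with probability at least $(3/4)^2>1/2$. Each call makes at most two trials in expectation and the height is $O(\log n)$, so the expected running time is polynomial.

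Within each tree, order the users of each resource by the weights $\Omega$ taken from the root block. Below any block $B$, this agrees with the order given by $\Omega(B,\cdot)$. Let $\beta_B(\mu)$ be $1/C_1$ times the usage that precedes $\mu$, summed over its resources and counting only members whose lowest common block with $\mu$ is $B$.

Line 3 gives the hypothesis of Lemma 13, and we prune with tolerance 1. Considering the last remaining user of a resource shows that each tree now uses at most $C_2=C_1+1$ of it.

**Step 3: (All trees together)** For powers of two $L\ge J$, in decreasing order, we establish the following statement:
$$\text{the members of generation at least }L\text{ use at most }L^2\text{ of each resource.}\tag{12}$$
It is trivial when $L$ exceeds the height. Fix an absolute power of two $L_0$ for which the bound (10), with $j=L_0$, is at most $1/64$. We may assume $J\ge2L_0$.

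Suppose that (12) holds for $2L$. Call a block a *leader* if its generation $i$ is an odd multiple of $L/2$. A leader *owns* the members below it in generations $[i+L/2,\,i+3L/2)$. Every member of generation at least $L$ has exactly one owner.

The random variable of a leader consists of independent acceptable samples of the blocks at or below it in generations $[i,i+L_0)$. If $i=L/2$, we use generations $[L/2,L)$ instead. Call a member *exposed* if it survives the samples of its owner. By (9), (10) and (12), the expected usage of a resource by exposed members is at most
$$\frac{4L^2}{64}+\frac{4^L}{\tau}\,C(4\rho)^{L/2}\le\frac{L^2}{8}.$$

Order the owned members by the weights $\psi(\mu)=\pi(B,\mu)$, where $B$ is the owner of $\mu$. For a user $\mu$ of $R$, let $Y(\mu,R)$ be the usage of $R$ by the exposed members of other owners that precede $\mu$. Define
$$\beta_B(\mu)=\sum_R\left(Y(\mu,R)-L^2/2\right)^+,\qquad X_B=\sum_{\mu\text{ owned by }B}\psi(\mu)\,\beta_B(\mu).$$

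By Step 2, $Y(\mu,R)$ is a sum of independent terms in $[0,C_2]$. Hence $\mathbf E\,e^{Y/C_2}\le e^{L^2/(4C_2)}$. The weights owned by $B$ sum to at most $LD$, and so
$$\mathbf EX_B\le2LD\,C_2\,e^{-L^2/(4C_2)} .$$

The function $X_B$ does not depend on the variable of $B$. Changing the variable of another leader $B'$ changes it by at most the total $\psi$-overlap between the members owned by $B$ and those owned by $B'$. These bounds form a symmetric matrix. Its row sums are at most $2LD(4L^2+4^L/\tau)\le8^L$.

Apply Lemma 5 to the functions $X_B/8^L$ with $\sigma=L^{-4L}$. Its hypothesis holds because $L\ge J$ is large. We obtain samples with $X_B\le L^{-3L}$ for all leaders, and we carry them out.

An owned member has $\Omega_{1/L}(B,\mu)\le(2\Lambda_1L)^{3L/2}\psi(\mu)\le L^{3L}\psi(\mu)$. We may therefore prune with tolerance $1/L$. The last remaining owned user of a resource has $Y\le L^2/2+1$, and the members of its owner use at most $C_2$. This proves (12) for $L$.

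Over all values of $L$, the tolerances sum to less than 1. The intervals $[i,i+L_0)$ are pairwise disjoint, and so are the intervals $[L/2,L)$. Thus this step samples each block at most twice.

**Step 4: (Usage close to one)** Divide the generations into *windows* $[iJ,(i+1)J)$, and give window $i$ the *color* $i\bmod3$. We make one pass for each color.

In a pass, the leaders are the blocks of generation $iJ$, for the windows $i$ of that color. A leader owns the members below it in windows $i+1$ and $i+2$. An *option* of the leader consists of independent acceptable samples of the blocks at or below it in window $i$. An option determines which owned members survive, and it determines their weights $\Omega(B,\mu)$.

For options $o,o'$ of different leaders, let $M(o,o')$ be $1/\gamma$ times the total $\Omega$-overlap between their surviving members. Fix any option $o$, and draw a random option $o'$ for every other leader. By (10), (11) and (12),
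$$\mathbf E\sum_{o'}M(o,o')\le C(24\Lambda)^{3J}J^2(4\rho)^J\le2^{-J}.$$

Put $\Delta=J^2$ and $M'=\min\{1,\Delta M\}$. Draw $6\Delta$ independent options for each leader. For each drawn option $o$, define
$$X_o=\Big(\sum_{o'}M'(o,o')-\Delta+1\Big)^+,$$
where $o'$ ranges over the options drawn for the other leaders. Given $o$, the sum has independent terms in $[0,1]$ and mean at most $6\Delta^22^{-J}\le1$. Hence $\mathbf EX_o\le e^{e-\Delta}$.

To bound the effect of one variable, note that $\Omega(B,\mu)\le(2\Lambda_1)^{3J}\pi(B,\mu)$. So $M'(o,o')$ is at most $(\Delta/\gamma)(2\Lambda_1)^{3J}$ times the total $\pi$-overlap between all members owned by the two leaders. This bound is symmetric and does not depend on the outcomes. It limits the effect of $o'$ on $X_o$, and its sum over $o'$ limits the effect of $o$ itself. By (12), all row and column sums are at most $e^{CJ}$.

Apply Lemma 5 to the functions $e^{-CJ}X_o$ with $\sigma=e^{-CJ}$. This is allowed because $e^{e-J^2}\le\sigma^{20}$. We obtain options such that $\sum_{o'}M'(o,o')\le\Delta$ for every $o$.

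Say that $o$ and $o'$ *conflict* if $M'(o,o')=1$. Each option has at most $\Delta$ conflicts. Choose one of the $6\Delta$ options of each leader uniformly at random. A given conflict occurs with probability $1/(36\Delta^2)$, and it shares a variable with fewer than $12\Delta^2$ other conflicts. Theorem 4, with $x_A=1/(12\Delta^2)$, gives a choice without conflicts. The chosen options satisfy
$$\sum_{o'\text{ chosen}}M(o,o')=\frac1\Delta\sum_{o'\text{ chosen}}M'(o,o')\le1 .$$

Carry out the chosen samples, and order the owned members by their weights $\Omega$. Let $Y(\mu,R)$ be the usage of $R$ by the surviving members of other owners that precede $\mu$. Let the owner $B$ of $\mu$ place the charge $\beta_B(\mu)=\sum_RY(\mu,R)/\gamma$. The last inequality allows us to prune with tolerance 1.

The last remaining owned user of a resource now has $Y\le\gamma$. By (8), the members of its owner use at most $(1-\epsilon)^{-3JD}\le1+\gamma$. So all owned members together use at most $1+2\gamma$ of each resource.

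**Proof of Theorem 8:** A pass of Step 4 owns all deep members of the other two colors. After the three passes, the deep members of any two colors therefore use at most $1+2\gamma$ of each resource. The total over all three colors is at most $\frac32(1+2\gamma)\le2$. If one member uses more than $1-\eta$, pair its color with each of the other two colors. The other members then use at most $2(2\gamma+\eta)$. This proves (b).

A block is sampled once in Step 2, at most twice in Step 3, and once in Step 4. So its level is at most 4, and sampling adds at most 4 to its damage. Pruning adds at most 1 in each of Steps 1, 2 and 3, and at most 3 in Step 4. The damage is thus at most 10. No root block is ever removed, and Step 1 removes the truncated members. This proves (a). □

## 6 Scheduling and Open Problems

**Proof of Corollary 2:** Scale the processing times to integers, and assume that the optimum is positive. Represent a job with a single admissible machine by an edge whose other incidence is forbidden. For a trial makespan $T$, give every vertex capacity $T$ and cost 0, and apply Theorem 1 with $\alpha=1$ and $W=0$.

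The algorithm returns an assignment whenever $T$ is at least the optimum. Binary search therefore finds a value $T$, at most the optimum, for which it returns a schedule of makespan at most $(2-\delta)T$. □

The least achievable violation now lies between $3/2$ and $2-\delta$, unless NP has randomized polynomial-time algorithms. We leave open whether a violation below 2 can be combined with a constant or polylogarithmic cost factor. Our proof does not cover jobs with more than two admissible machines. There a displaced job has a choice of destinations, and the analogue of Lemma 7(a) fails.
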